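# Tight Doubly Exponential Bounds for the Multiclass Perceptron under Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the multiclass perceptron learns from a stream of Gaussian examples labeled, without noise, by a $k$-class linear classifier on $\mathbb R^d$. Diakonikolas, Iakovidis and Ma showed that it can need $k^{\Omega(\log k)}$ examples to reach error $1/k$, and traced this to small margins. We prove that its worst-case mistake rate over $n$ examples is
$$\Theta\big((d/n)^{1/(2^k-1)}\big),$$
with universal constants. We also give a target in constant dimension on which its expected accuracy stays below $k^{-\Omega(1)}$ for $2^{2^{k/3}}$ steps. Margins account for only one of the two exponentials: the same update rule, cycled over a polynomial-size sample, reaches error $\epsilon$ in $(dk/\epsilon)^{O(k)}$ steps.

## 1 Introduction

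Distinct vectors $W=(w_1,\dots,w_k)$ in $\mathbb R^d$ define the *multiclass linear classifier* ($k$-MLC) $h_W(x)=\arg\max_i w_i\cdot x$. The classical online method for learning one is the multiclass perceptron [CS03, SB14]. We study it as implemented in [DIM26, Algorithm 1].

**Definition 1.1 (Multiclass Perceptron).** Let $f$ be the target. The entries of $W_0$ are independent standard Gaussians. At each step the algorithm draws a fresh $x\sim\mathcal N(0,I_d)$, predicts $\hat y=h_{W_t}(x)$, and receives $y=f(x)$. If $\hat y\ne y$, it adds $x$ to $w_y$ and subtracts $x$ from $w_{\hat y}$. We write $M_n$ for the number of mistakes in the first $n$ steps, and $\mathrm{err}(W)=\Pr_x[h_W(x)\neq f(x)]$.

For two classes and spherically symmetric data, the algorithm is efficient [Bau90]. Its learning curve has been studied in statistical physics [BSS94], and $\Omega(1/\epsilon^2)$ updates are necessary for error $\epsilon$ [DKM09].

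Diakonikolas, Iakovidis and Ma [DIM26] found that efficiency is lost as $k$ grows. For $d\ge k$, they proved lower bounds of $k^{\Omega(\log k)}$ examples at error $1/k$, and $\epsilon^{-\Omega(k)}$ examples at exponentially small error $\epsilon$. This led them to design improper robust learners, whose guarantees have since been improved [DKM26]. To our knowledge these are the strongest lower bounds for Definition 1.1. Existing upper bounds for multiclass perceptrons, such as [CS03], involve a margin or a hinge loss, and Gaussian data come with no evident bound on either. So one may ask:

> *How long does the multiclass perceptron actually take on clean Gaussian data, and is the margin what determines this?*

Our first result answers the first part, up to universal constants in all three parameters.

**Theorem 1.2 (Worst-Case Learning Curve).** There are universal constants $c,C>0$ such that for all $k\ge2$, $d\ge6$ and $n\ge C(d+k)$,
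$$c\Big(\frac dn\Big)^{1/(2^k-1)}\le\ \sup_f\frac{\mathbf E[M_n]}{n}\ \le C\Big(\frac dn\Big)^{1/(2^k-1)},$$
where $f$ ranges over the $k$-MLCs on $\mathbb R^d$.

The quantity $\mathbf E[M_n]/n$ is also the expected error of a uniformly random iterate. Bringing it down to a small $\epsilon$ takes $d\cdot\Theta(1/\epsilon)^{2^k-1}$ examples. The exponent is $3$ for two classes, $7$ for three, and $1023$ for ten.

Our second result concerns the last iterate, as in [DIM26]. It can be wrong on almost every input for doubly exponentially many steps, even in constant dimension.

**Theorem 1.3 (Vanishing Accuracy).** There is $c>0$ such that, for every sufficiently large $k$, some $k$-MLC on $\mathbb R^{33}$ gives
$$\mathbf E[\mathrm{err}(W_n)]\ge1-k^{-c}\qquad\text{for every }n\le2^{2^{k/3}}.$$

The answer to the second part of the question is no. Every $k$-MLC can be approximated with a margin that is only singly exponentially small (Corollary 2.2). As a result, reusing old examples can be exponentially faster than drawing new ones.

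**Theorem 1.4 (Replaying a Sample).** For any $k$-MLC and $\epsilon\in(0,1)$, draw $\lceil Cdk\log k/\epsilon^2\rceil$ examples and cycle the perceptron through them until a pass has no mistakes. With probability at least $9/10$, it stops within $(dk/\epsilon)^{O(k)}$ steps and has error at most $\epsilon$.

**Preliminaries and Notation.** The letters $c,C$ denote positive constants that may change between occurrences. We write $\|W\|$ for the Frobenius norm and $\theta(u,v)$ for the angle between two vectors. The *perceptron loss* is the nonnegative convex function
$$P(W)=\mathbf E_x\big[\max_jw_j\cdot x-w_{f(x)}\cdot x\big].$$
Write a step as $W_{t+1}=W_t-G_t$. Given $W_t$, the mean of $G_t$ is a subgradient of $P$, and its inner product with $W_t$ is $P(W_t)$. Whether $x$ is a mistake does not depend on $\|x\|$, so the mean of $\|G_t\|^2$ is $2d\,\mathrm{err}(W_t)$. Expanding $\|W_{t+1}\|^2$ gives
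$$\mathbf E\|W_n\|^2+2\sum_{t<n}\mathbf EP(W_t)=kd+2d\,\mathbf EM_n.\tag{1}$$

As in [DIM26], our hard targets are scale-invariant almost-everywhere limits of MLCs. Runs on two targets at distance $\delta$ agree for $n$ steps with probability at least $1-n\delta$. Lower bounds over a finite horizon therefore pass from such a limit to an actual MLC.

## 2 Scale Compression and the Upper Bounds

The distances between a target's weight vectors can span arbitrarily many scales. We shrink the gaps between scales along a minimum spanning tree, a familiar way of reducing the spread of a point set. Both statements below are proved in Appendix B.

**Lemma 2.1 (Scale Compression).** Let $w_1^*,\dots,w_k^*$ be distinct, and let $0=B_0<B_1\le\dots\le B_{k-1}$. There are weights $U$ with $\|U\|\le k^6B_{k-1}$, and a rank in $[k-1]$ for each ordered pair $i\ne j$, with the following properties.

- At most $(r+1)^2$ pairs have rank $r$.
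- A pair of rank $r$ has $u_i-u_j=v+z$, where $v$ is a positive multiple of $w_i^*-w_j^*$ and, for some $0\le q<r$,
$$\|v\|\ge r^4B_{q+1},\qquad\|z\|\le q^5B_q.$$

Such a pair is misordered with probability about $\|z\|/\|v\|$. Its contribution to the hinge loss
$$H(U)=\mathbf E_x\max_{j\ne f(x)}\big(1-(u_{f(x)}-u_j)\cdot x\big)_+$$
is about $\|z\|^2/\|v\|$. Geometric growth of $B_q$ controls the first quantity, and repeated squaring controls the second.

**Corollary 2.2 (Two Comparators).** Let $f$ be a $k$-MLC and $0<\epsilon\le1/2$.

- (a) Some $U$ has $H(U)\le C\epsilon$ and $\|U\|\le\epsilon(C_0/\epsilon)^{2^{k-1}}$, where $C_0\ge 2$ is universal.
- (b) Some $U$ has $\Pr[\min_{j\ne f(x)}(u_{f(x)}-u_j)\cdot x<1]\le C\epsilon$ and $\|U\|\le(k/\epsilon)^{O(k)}$.

We insert these into the classical mistake-bound argument [Nov62, CS03].

*Proof of the upper bound in Theorem 1.2.* Take $U$ from (a), and let $R\ge k$ be its norm bound. Each mistake increases $\langle U,W\rangle$ by at least one minus the hinge loss of the example. Since $\mathbf EW_0=0$, identity (1) gives
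$$\mathbf EM_n-nH(U)\le R\sqrt{kd+2d\,\mathbf EM_n}\le2dR^2+\mathbf EM_n/2 .$$
Hence $\mathbf EM_n\le Cn\epsilon+4dC_0^{2^k}\epsilon^{2-2^k}$. For $\epsilon=C_0^2(d/n)^{1/(2^k-1)}$, this is $O(n\epsilon)$. If this $\epsilon$ exceeds $1/2$, the claim is trivial. ∎

*Proof of Theorem 1.4.* Let $m_0$ be the sample size, and take $U$ from (b) with parameter $c/m_0$. With probability at least $0.95$, every sample point has margin at least $1$ under $U$, and $W_0$ and all sample points have norm at most some $R=\mathrm{poly}(dk/\epsilon)$. After $M$ updates,
$$M\le\langle U,W-W_0\rangle\le\|U\|R\big(1+\sqrt{1+2M}\big).$$
So $M\le(dk/\epsilon)^{O(k)}$, and there are at most $m_0(M+1)$ steps. The output is consistent with the sample, and Fact A.3 bounds its error. ∎

## 3 Repeated Squaring: The Lower Bound in Theorem 1.2

By (1), the perceptron keeps its average loss small however large its weights become. We show that small loss and moderate norm force two particular weight vectors to be close. We then show that the perceptron makes many mistakes while they are close. The lemmas of this section are proved in Appendix C.

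**Definition 3.1 (Chains).** Let $f$ depend only on the first $D\ge2$ coordinates. Labels $i,j$ *meet along $\ell\in\mathbb R^D\setminus\{0\}$ at radius $r\le1$* if there is $z\in\mathbb R^D$, with $\ell\cdot z=0$ and $\|z\|\le10$, such that on the ball $B(z,r)$ the label is $i$ where $\ell\cdot x>0$ and $j$ where $\ell\cdot x<0$.

Labels $0,1,\dots,m$ form an *$\eta$-chain* if there are $\ell_1,\dots,\ell_m$ such that, with $r_j=\eta/j^4$:

- each $j\ge1$ meets $0$ along $\ell_j$ at radius $r_j$;
- each $j\ge2$ meets $j-1$ along $\ell_j$ at radius $r_j$, and $\sin\theta(\ell_j,\ell_{j-1})\ge r_j$.

The constants in the next two lemmas depend only on $D$, which will be $3$ or $13$.

**Lemma 3.2 (Cost of Misalignment).** Suppose $i,j$ meet along $\ell$ at radius $r$. Let $u=w_i-w_j$ and $\theta=\theta(u,\ell)$. Then
$$\Pr[f(x)\in\{i,j\},\ h_W(x)\ne f(x)]\ge cr^{D+1}\theta,\qquad \mathrm{dist}(u,\mathbb R_+\ell)^2\le Cr^{-D-2}P(W)\|u\|.$$

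**Lemma 3.3 (Repeated Squaring).** If $0,\dots,m$ form an $\eta$-chain and $\beta=2^{1-m}$, then
$$\|w_1-w_0\|\le C\eta^{-C}P(W)^{1-\beta}\|W\|^\beta .$$

Like the weight blow-up lemma of [DIM26], the proof compares three labels at a time. Because it measures misalignment by the loss, each link takes a square root of the scale, where their argument divides it by a fixed factor. Iterated square roots arise similarly in Sturm's error bounds for linear matrix inequalities [Stu00].

**Hard Instance.** Let $m=k-1$ and $p_x(\tau)=x_1+x_2\tau+x_3\tau^2$. Define
$$f(x)=\max\{j\in[m]:p_x(1/j)>0\},$$
with $f(x)=0$ if the set is empty. Put $\ell_j=(1,1/j,1/j^2)$. Then $f$ is the limit, as $A\to\infty$, of the MLCs with $w_0=0$ and $w_j=A^j\ell_j$.

These labels form a $\frac1{10}$-chain. Identify points of $\mathbb R^3$ with quadratics. Use the center $-(\tau-1/j)^2$ for the pair $(j,0)$ and the center $\tau-1/j$ for the pair $(j,j-1)$. At every $1/i$ with $i\neq j$, these have the required sign and absolute value at least $1/(4j^4)$. Moving by $r_j$ changes a value by at most $\sqrt3r_j$. Finally, $\|\ell_j\wedge\ell_{j-1}\|\ge1/j^2$, so $\sin\theta(\ell_j,\ell_{j-1})\ge1/(3j^2)$.

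**Noise in the Irrelevant Coordinates.** Write $x=(\bar x,\xi)$ with $\bar x\in\mathbb R^3$. Updates deposit multiples of $\xi$ in the weights. Although they occur only on mistakes, which may be rare, the deposited vectors remain comparable to Gaussians.

**Lemma 3.4 (Conditioning on a Mistake).** Suppose the $\xi$-parts of the weight vectors are distinct. For every function $\varphi\ge0$,
$$\mathbf E\big[\varphi(\xi)\mathbf 1\{h_W(x)\ne f(x)\}\big]\le C\,\mathrm{err}(W)\,\big(\mathbf E\varphi(\xi)^2\big)^{1/2}.$$

A potential argument based on this gives the following bound.

**Lemma 3.5 (Close Weights Cause Mistakes).** Let $u_t$ be the value of $w_1-w_0$ at time $t$. Then
$$\sum_{t<n}\mathbf E\frac d{\|u_t\|}\le C(\mathbf EM_n+d+k).$$

*Proof of the lower bound in Theorem 1.2.* Put $\epsilon=(\mathbf EM_n+d+k)/n$, and let $t$ be uniform in $\{0,\dots,n-1\}$. By (1) and Lemma 3.5,
$$\mathbf EP(W_t)\le d\epsilon,\qquad\mathbf E\|W_t\|^2\le2dn\epsilon,\qquad\mathbf E[d/\|u_t\|]\le C\epsilon.$$
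With positive probability, all three quantities are at most four times these bounds. Lemma 3.3, with $\beta=2^{2-k}$, then gives
$$d/\epsilon\le C(d\epsilon)^{1-\beta}(dn\epsilon)^{\beta/2}.$$
Thus $\epsilon^{2-\beta/2}\ge c(d/n)^{\beta/2}$. Since $\beta/(4-\beta)=1/(2^k-1)$,
$$\mathbf EM_n\ge c\,n(d/n)^{1/(2^k-1)}-d-k.$$
If $n\ge C'(d+k)$, the first term is at least $cC'^{2/3}(d+k)/2$, because $(k+1)^{1/(2^k-1)}\le2$. For large $C'$ it absorbs $d+k$. ∎

## 4 Vanishing Accuracy: Proof of Theorem 1.3

We now place a chain on a set of small measure. Its role is to keep the weights of all other classes close together. Those classes are thin sectors, which close weights cannot resolve through the noise of the updates. The lemmas of this section are proved in Appendix D.

**Hard Instance.** Set $m=\lceil k/3\rceil$, $n_0=2^{2^{k/3}}$ and $N=k^\alpha$, for a small constant $\alpha>0$. Constants $C$ do not depend on $\alpha$, and $k$ is large in terms of $\alpha$. Choose $K_+,K_-\ge k/7$ with $2(m+1)+K_++K_-=k$. Write
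$$x=(x_0,a^+,a^-,\xi)\in\mathbb R\times\mathbb R^6\times\mathbb R^6\times\mathbb R^{20}.$$
The *side* of $x$ is $\sigma=\mathrm{sign}(x_0)$, and each side has its own labels. With $a=a^\sigma$, the label is:

1. the largest $j\in[m]$ with $p_a(1/j)>N|x_0|$, if there is one;
2. otherwise $0$, if $a_4>N|x_0|$;
3. otherwise a *sector label*, naming which of $K_\sigma$ equal planar sectors contains $(a_5,a_6)$.

This is a limit of MLCs as $A\to\infty$. Give every label of side $\sigma$ the score $A^{m+2}\sigma x_0$. In the three cases add, respectively, $A^{j+1}(p_a(1/j)-N\sigma x_0)$, $A(a_4-N\sigma x_0)$, and the inner product of $(a_5,a_6)$ with the sector's unit bisector.

**Lemma 4.1 (Geometry).** On each side, labels $0,\dots,m$ form a $1/(10N^2)$-chain. Moreover, for every $W$ there is $U$ with $P(U)=0$ and $\|W-U\|^2\le k^CP(W)\|W\|$.

**Controlling the Last Iterate.** The suffix-averaging method of Shamir and Zhang [SZ13] bounds the last iterate's loss by $O(\log (kn))$. At our horizon this is exponential in $k$. We improve it by observing that correct predictions act as random delays, so nearby iterates have nearly the same law.

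**Lemma 4.2 (Time Shift).** If $n\ge k^C$ and $0\le s\le\sqrt n/k$, then every measurable set $S$ satisfies $\Pr[W_n\in S]\le\Pr[W_{n-s}\in S]+C/N$.

**Lemma 4.3 (Last-Iterate Loss).** For every $n\le n_0$, $\Pr[P(W_n)>N^2]\le C/N$.

**From Small Loss to Low Accuracy.** Call $x$ *typical* if $\|x\|\le N$, $|x_0|\ge100\|x\|/N$ and $|a_6^\pm|\ge1/N$. Typical points have sector labels, and their total probability is at least $1-C/N$.

**Lemma 4.4 (Clustered Weights).** There is $L=N^C$ such that the following holds whenever $P(W)\le N^2$ and $\|W\|\le n_0$. Every typical $x$ satisfies $\|w_{h_W(x)}-w_0\|\le L$, where $0$ is the zero label on the side of $x$.

**Lemma 4.5 (Persistent Noise).** For each $n$, the following holds for $W_n$ with probability at least $1-CL^{13}/\sqrt k$. If $y$ is a sector label, $j\ne y$, and $\|w_y-w_j\|\le2L$, then the $\xi$-part of $w_y-w_j$ has norm at least $\rho=k^{-1/2}$.

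The anti-concentration bound in [DIM26] degrades linearly with $n$. Lemma 4.5 is uniform in $n$ because its proof also uses how quickly the algorithm leaves a degenerate state.

*Proof of Theorem 1.3.* Fix $n\le n_0$, and take $\alpha$ small enough that $L^{13}/\sqrt k\le1/N$. By (1) and Lemmas 4.3–4.5, with probability at least $1-C/N$ the weights $W=W_n$ satisfy the conclusions of Lemmas 4.4 and 4.5. Fix such a $W$ and a side.

Let $\mathcal Y$ be the set of sector labels $y$ of this side with $\|w_y-w_0\|\le L$. It contains the label of every correctly classified typical point on the side. Put $\gamma=\rho/(kN)$. The label does not depend on $\xi$, so Gaussian anti-concentration in $\xi$ gives
$$\Pr\big[f(x)\in\mathcal Y,\ \exists j\in\mathcal Y\setminus\{f(x)\}:|(w_{f(x)}-w_j)\cdot x|\le\gamma\big]\le k\gamma/\rho=1/N.$$

It remains to bound the measure of correctly classified typical points whose label beats the rest of $\mathcal Y$ by more than $\gamma$. Fix all coordinates except $a_5$. Suppose such points occur in $r$ sectors, and choose one from each, with $a_5$-values $z_1<\dots<z_r$ in $[-N,N]$. Let $\kappa_i$ be the $a_5$-coordinate of the weight vector of the $i$th label. Adding the margin inequalities at consecutive points gives
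$$(\kappa_{i+1}-\kappa_i)(z_{i+1}-z_i)\ge2\gamma.$$
By Cauchy–Schwarz, $(r-1)\sqrt{2\gamma}\le\sqrt{2L\cdot2N}$. Hence $r\le N^Ck^{3/4}$.

Given $a_6$, the polar angle of $(a_5,a_6)$ has density $\phi(a_5)(a_5^2+a_6^2)/|a_6|\le CN$, where $\phi$ is the normal density. Each sector therefore has conditional probability at most $CN/k$.

Summing over both sides, the accuracy of $W$ is at most $C/N+N^Ck^{-1/4}$, which is $O(1/N)$ for small $\alpha$. To finish, replace $f$ by an MLC within distance $1/(kn_0)$ of it. ∎

## 5 Conclusions and Limitations

On clean Gaussian data, each additional class roughly halves the exponent of the perceptron's worst-case learning curve. A fixed sample usually misses the rare points that a singly exponential comparator misclassifies. A fresh stream keeps presenting them, and they enter the loss weighted by the largest scales.

Our results concern the worst case, and the hard target in Theorem 1.2 depends on $n$. The exact exponent is proved for the time-averaged error; for the last iterate we prove Theorem 1.3 only. We do not treat varying step sizes, weight averaging, or selecting the best iterate on held-out data. We also give no lower bound matching Theorem 1.4.

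# Supplementary Material

Appendix A collects standard tools. Appendices B, C and D prove the statements of Sections 2, 3 and 4.

## A Omitted Facts and Preliminaries

**Fact A.1 (Gaussian Concentration; Anderson's Inequality).** Let $\xi$ be a standard Gaussian vector. A $\kappa$-Lipschitz function of $\xi$ exceeds its median by more than $t\ge0$ with probability at most $e^{-t^2/2\kappa^2}$. If $\varphi\ge0$ is a nonincreasing function of the Euclidean norm, then $\mathbf E\varphi(b+s\xi)\le\mathbf E\varphi(\xi)$ for all $b$ and all $|s|\ge1$.

**Fact A.2.** A vector within distance $\delta$ of each of two lines through the origin, at angle $\theta$, has norm at most $3\delta/\sin\theta$.

Indeed, its projection onto the first line is within $2\delta$ of the second.

**Fact A.3 ([SB14, Theorems 29.3 and 29.7]).** With $Cdk\log k/\epsilon^2$ examples, with probability at least $0.99$, the empirical and true errors of every $h_W$ differ by at most $\epsilon$.

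**Fact A.4 (Suffix Averaging, after [SZ13]).** Let $1\le T'\le T\le n+1$. Condition on the history up to time $s=n-T+1$, and let $U$ be determined by that history. Then
$$\frac1{T'}\sum_{t=n-T'+1}^n\mathbf EP(W_t)\le P(U)+\frac{\|W_s-U\|^2}{2T}+d\Big(2+\log\frac T{T'}\Big).$$

*Proof.* For any $V$ determined by time $t$, convexity gives
$$\mathbf E\|W_{t+1}-V\|^2\le\mathbf E\|W_t-V\|^2-2\mathbf E[P(W_t)-P(V)]+2d.$$
Let $S_j$ be the average expected loss of the last $j$ iterates. Summing with $V=U$ gives $S_T\le P(U)+\|W_s-U\|^2/(2T)+d$. Summing from time $n-j$ with $V=W_{n-j}$ gives $S_{j+1}\le\mathbf EP(W_{n-j})+d$, which rearranges to $S_j\le S_{j+1}+d/j$. Sum over $T'\le j<T$. ∎

## B Omitted Details from Section 2

### B.1 Proof of Lemma 2.1

Take a Euclidean minimum spanning tree of the $w_i^*$, with edge lengths $a_1\le\dots\le a_{k-1}$. Define the nonincreasing sequences
$$\lambda_r=\min_{q\le r}B_q/a_q,\qquad s_r=\max_{t\ge r}t^4\lambda_t.$$
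Place $u_1$ at the origin, and obtain the other $u_i$ by multiplying the $r$th edge vector by $s_r$. Since $s_ra_r\le k^4B_{k-1}$, we have $\|U\|\le k^6B_{k-1}$.

The rank of $(i,j)$ is the largest index $r$ on their tree path. Both endpoints lie in the component containing edge $r$ in the forest formed by the first $r$ edges. That component has at most $r+1$ vertices, which gives the count.

Set $v=s_r(w_i^*-w_j^*)$. Let $q$ be the largest index with $\lambda_q>\lambda_r$, or $0$ if there is none. Then $\lambda_r=B_{q+1}/a_{q+1}$. Minimality of the tree gives $\|w_i^*-w_j^*\|\ge a_r$, so
$$\|v\|\ge r^4\lambda_ra_r\ge r^4B_{q+1}.$$

An edge $e$ on the path contributes a vector of length $(s_e-s_r)a_e$ to $z$. If $s_e>s_r$, then $s_e=t^4\lambda_t$ for some $e\le t<r$, and $t^4\lambda_t>r^4\lambda_r$ forces $t\le q$. Thus $e\le q$ and $s_ea_e\le t^4\lambda_ta_t\le q^4B_q$. Summing gives $\|z\|\le q^5B_q$. ∎

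### B.2 Proof of Corollary 2.2

Consider a pair $(i,j)$ with $\|z\|\le\|v\|/2$. Let $g=v\cdot x/\|v\|$, and let $z_\perp$ be the part of $z$ orthogonal to $v$. If $f(x)=i$, then $g\ge0$ and
$$(u_i-u_j)\cdot x\ge\|v\|g/2-|z_\perp\cdot x|.$$
The variable $g$ is independent of $z_\perp\cdot x$ and has density at most $1$. Integrating over $g$, the pair contributes at most $C(1+\|z\|^2)/\|v\|$ to $H(U)$. It contributes at most $C(1+\|z\|)/\|v\|$ to the probability in (b).

For (a), take $B_1=1/\epsilon$ and $B_{q+1}=q^{10}B_q^2/\epsilon$. Then $\|v\|\ge r^4\max(1,\|z\|^2)/\epsilon$. In particular $\|z\|\le\|v\|/2$, and
$$H(U)\le C\epsilon\sum_r(r+1)^2/r^4\le C\epsilon.$$
Solving the recursion,
$$\log(B_{k-1}/\epsilon)\le2^{k-2}\Big(2\log(1/\epsilon)+10\sum_{q\ge1}2^{-q}\log q\Big).$$
The series converges, and the factor $k^6$ is absorbed in $C_0^{2^{k-1}}$.

For (b), take $B_1=1/\epsilon$ and $B_{q+1}=q^5B_q/\epsilon$. Then $\|v\|\ge r^4\max(1,\|z\|)/\epsilon$, and the same summation applies. ∎

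## C Omitted Details from Section 3

### C.1 Proof of Lemma 3.2

Normalize $\ell$, and work in the span of $\mathbb R^D$ and $u$, which has dimension at most $D+1$. Write $u/\|u\|=\cos\theta\,\ell+\sin\theta\,v$ for a unit vector $v\perp\ell$. Choose $s\in\{\pm1\}$ with $s\,v\cdot z\ge0$. Consider the points $x=y-st\ell$, where
$$y\perp\ell,\qquad\|y-z-srv/2\|\le r/4,\qquad r\theta/100\le t\le r\theta/50.$$
They lie in $B(z,r)$ and have Gaussian measure at least $cr^{D+1}\theta$. They satisfy $s\,\ell\cdot x<0$ and
$$s\,u\cdot x/\|u\|\ge(r/4)\sin\theta-t\cos\theta\ge r\theta/100.$$
For $\theta\le\pi/2$, the last step uses $\sin\theta\ge2\theta/\pi$. For $\theta>\pi/2$, it uses $t\le r/4$ and $\sin\theta+|\cos\theta|\ge1$.

At each such point, the true label loses to the other label of the pair by at least $r\theta\|u\|/100$. This gives the first claim, and also $P(W)\ge cr^{D+2}\theta^2\|u\|$. The second claim follows from $\mathrm{dist}(u,\mathbb R_+\ell)\le\theta\|u\|$. ∎

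### C.2 Proof of Lemma 3.3

Let $\Lambda_j=\max_{i\le j}\|w_i-w_0\|$. For $j\ge2$, write
$$w_{j-1}-w_0=(w_j-w_0)-(w_j-w_{j-1}).$$
Apply Lemma 3.2 to all three differences. The right side is within $Cr_j^{-(D+2)/2}\sqrt{P(W)\Lambda_j}$ of $\mathbb R\ell_j$, and the left side is within the same distance of $\mathbb R\ell_{j-1}$. By Fact A.2,
$$\|w_{j-1}-w_0\|^2\le A_jP(W)\Lambda_j,\qquad A_j=C(j^4/\eta)^{D+4}.$$
This bound is nondecreasing in $j$, so it also bounds $\Lambda_{j-1}^2$. Iterating,
$$\Lambda_1\le\Big(\prod_{j=2}^mA_j^{2^{1-j}}\Big)P(W)^{1-\beta}\Lambda_m^\beta .$$
The product is at most $C\eta^{-C}$ uniformly in $m$, and $\Lambda_m\le2\|W\|$. ∎

### C.3 Proof of Lemma 3.4

Write $\bar x=R\omega$ with $\|\omega\|=1$, and condition on $\omega$. This fixes the label $y$. Let $\pi(t)$ be the probability of a mistake, over $\xi$, given $R=t$. By Cauchy–Schwarz in $\xi$, it suffices to prove $\mathbf E\sqrt{\pi(R)}\le C\,\mathbf E\pi(R)$.

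Write $w_y-w_j=(a_j,b_j)$, where $b_j\ne0$ is the $\xi$-part. If $a_j\cdot\omega\le0$ for some $j\ne y$, then $\pi\ge1/2$ and we are done. Otherwise $\pi(t)=\Pr[g(\xi)>t]$, where
$$g(\xi)=\max_{j\ne y}\frac{-b_j\cdot\xi}{a_j\cdot\omega}.$$
Let $\kappa$ be the largest norm of these linear forms, and choose $t_0$ with $\pi(t_0)=1/4$. Then $t_0$ is at least the median of $g$. Considering the longest form alone shows that $t_0\ge\kappa/2$. Fact A.1 therefore gives $\pi((1+s)t_0)\le e^{-s^2/8}$ for $s\ge0$.

In three dimensions, $\Pr[R\le st_0]\le s^3\Pr[R\le t_0]$ for $s\ge1$. Hence
$$\mathbf E\sqrt{\pi(R)}\le\Big(1+\sum_{s=0}^\infty(s+2)^3e^{-s^2/16}\Big)\Pr[R\le t_0].$$
Finally, $\Pr[R\le t_0]\le4\,\mathbf E\pi(R)$. ∎

### C.4 Proof of Lemma 3.5

Almost surely, the hypothesis of Lemma 3.4 holds at all times. Let $d'=d-3\ge3$, and for $b\in\mathbb R^{d'}$ define
$$\zeta(b)=\frac d{\|b\|}\mathbf 1\{\|b\|\le\sqrt{d'}/2\},\qquad\psi(b)=\|b\|-\zeta(b).$$
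By Fact A.1, for all $b$ and all fixed $|s|\ge1$,
$$\mathbf E\zeta(b+s\xi)^2\le\mathbf E\zeta(\xi)^2=\frac{d^2}{d'-2}\Pr[\chi^2_{d'-2}\le d'/4]\le C.\tag{2}$$

Condition on the current weights $W$. Let $u=w_1-w_0$, and let $b$ be its $\xi$-part. One step replaces $b$ by $b'=b+s\xi$ with $s\in\{0,\pm1,\pm2\}$. The event $s\ne0$ occurs only on mistakes, and it includes all mistakes with true label $0$ or $1$. Since $\ell_1$ has no $\xi$-part, Lemma 3.2 gives
$$q:=\Pr[s\ne0]\ge c\|b\|/\|u\|.$$

Let $\hat b=b/\|b\|$, and let $\xi_\perp$ be the part of $\xi$ orthogonal to $b$. From $s^2\|\xi_\perp\|^2=\|b'\|^2-(\hat b\cdot b')^2$ we get
$$\|b'\|-\|b\|\ge s\,\hat b\cdot\xi+\frac{s^2\|\xi_\perp\|^2}{2\|b'\|}.$$
By Lemma 3.4, the first term has mean at least $-C\,\mathrm{err}(W)$.

The second term is at least $cd/(\|b\|+\sqrt d)$ when $s\ne0$, $\|\xi_\perp\|\ge\sqrt{d'}/2$ and $\|\xi\|\le2\sqrt{d'}$. The two conditions on $\xi$ fail with probability at most $Ce^{-cd}$. So, by Lemma 3.4, all three conditions hold with probability at least $q-Ce^{-cd}\mathrm{err}(W)$. Therefore
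$$\mathbf E\|b'\|-\|b\|\ge\frac{cqd}{\|b\|+\sqrt d}-C\,\mathrm{err}(W).$$

Applying Lemma 3.4 and (2) to the four nonzero values of $s$ gives
$$\mathbf E\zeta(b')-\zeta(b)\le-q\zeta(b)+C\,\mathrm{err}(W).$$
Since $d/(\|b\|+\sqrt d)+\zeta(b)\ge cd/\|b\|$, we conclude that
$$\mathbf E\psi(b')-\psi(b)\ge cd/\|u\|-C\,\mathrm{err}(W).$$
Take expectations and sum over $t<n$. By (1) and (2), the left side telescopes to at most
$$\sqrt{2(kd+2d\,\mathbf EM_n)}+C\le C(\mathbf EM_n+d+k).\qquad∎$$

## D Omitted Details from Section 4

### D.1 Proof of Lemma 4.1

The tests in rules 1 and 2 are linear forms of norm at most $2N$. For the chain, use centers with $\sigma x_0=1/N$, $a_4=2$, and $p_a-1$ equal to the polynomials of Section 3. Unspecified coordinates are zero. The verification from Section 3 applies with $\eta=1/(10N^2)$. Consecutive normals make an angle whose sine is at least $1/(4N^2j^2)$.

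Two further kinds of pairs meet at radius at least $k^{-5}$.

- Label $0$ meets each sector label of its side along the test of rule 2. Take $\sigma x_0=1/N$, $p_a=0$, $a_4=1$, and $(a_5,a_6)$ the unit bisector.
- Every label of side $+$ meets every label of side $-$ along the coordinate vector $e_0$. Take $x_0=0$, and choose $a^+$ and $a^-$ separately. For $j\in[m]$ use $p_a(\tau)=\tau-1/j+1/(2j(j+1))$. For label $0$ use $p_a=-1$ and $a_4=1$. For a sector use $p_a=-1$, $a_4=-1$ and its bisector.

By Lemma 3.2, the weight difference of each pair above, including the chain pairs, is within $\delta=k^C\sqrt{P(W)\|W\|}$ of the corresponding ray.

Let $i\ne0$ and $0$ be on one side, and let $0'$ be the zero label of the other side. Then $w_i-w_0=(w_i-w_{0'})-(w_0-w_{0'})$ is within $2\delta$ of $\mathbb Re_0$. It is also within $\delta$ of the line spanned by the normal along which $i$ and $0$ meet. The sine of the angle between these two lines is at least $1/(2N)$, so Fact A.2 gives $\|w_i-w_0\|\le CN\delta$.

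The difference of the two zero labels' weights is within $\delta$ of $\mathbb R_+e_0$. Thus $W$ is within $k^C\delta$ of weights $U$ that equal $v+\lambda e_0$ on all of side $+$ and $v$ on all of side $-$, for some $v$ and some $\lambda\ge0$. Such weights have $P(U)=0$. ∎

### D.2 Proof of Lemma 4.2

Let $\star$ be label $m$ of side $+$. Its region is a wedge $\{x_0>0,\ \ell\cdot x>0\}$, with $\|\ell\|=1$, of probability $2\mu=\Theta(1/N)$. Call $W$ *lazy* if its accuracy is at least $\mu$.

**Most iterates are lazy.** Consider a uniformly random step among the first $n$. For fixed $U$, identity (1) gives
$$\mathbf E[(u_y-u_{\hat y})\cdot x]=\mathbf E\langle U,W_n\rangle/n\le C\|U\|/\sqrt n.$$
We also use that $\mathbf E[|g|\mathbf 1_E]\ge c\Pr[E]^2$ for a standard Gaussian $g$ and any event $E$, as in the correlation bound of [DIM26].

Let $E$ be the event that $\hat y$ is on the wrong side. Take $u_i=e_0$ on side $+$ and $u_i=0$ on side $-$. The integrand is then $|x_0|\mathbf 1_E$, so $\Pr[E]\le C(k/n)^{1/4}$.

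Next take $u_\star=\ell$ and all other vectors zero. The integrand equals $|\ell\cdot x|$ on $E'=\{y=\star\ne\hat y\}$, and it can be negative only on $E$. Hence $c\Pr[E']^2\le C/\sqrt n+\Pr[E]^{1/2}$, which gives $\Pr[E']\le C(k/n)^{1/16}$.

At a non-lazy state, $E'$ has probability at least $\mu$. So for $n\ge k^C$, Markov's inequality shows that, with probability at least $1-C/N$, at least half of $W_0,\dots,W_{n-1}$ are lazy.

**Coupling.** At a lazy state, the transition law has the form $\mu\delta_W+(1-\mu)\mathsf K(W,\cdot)$. At other states, let $\mathsf K$ be the transition law itself. We can generate the run by drawing a trajectory of $\mathsf K$ and repeating each lazy entry an independent number $i\ge0$ of extra times, with probability $(1-\mu)\mu^i$.

Let $J=\lfloor n/8\rfloor$, and let $Z$ be the sum of the first $J$ of these geometric variables. Let $\tau$ be the time just after the last copy of the $J$th lazy entry, with $\tau=\infty$ if there is no such entry. The variable $Z$ is independent of the pair consisting of $\tau-Z$ and the path from time $\tau$ onward. Replacing $Z$ by $Z+s$ delays that path by $s$ steps. Therefore
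$$\Pr[W_n\in S,\ \tau\le n]\le\Pr[W_{n-s}\in S]+d_{\rm TV}(Z,Z+s).$$

The negative binomial variable $Z$ is unimodal. Its characteristic function has modulus at most $e^{-cJ\mu t^2}$ on $[-\pi,\pi]$, so its largest atom is $O(1/\sqrt{J\mu})$. Thus $d_{\rm TV}(Z,Z+s)\le Cs/\sqrt{J\mu}\le C/N$.

Finally, if $\tau>n$ and half of the iterates are lazy, then $J+Z\ge n/2$. By Markov's inequality this has probability $O(\mu)$. ∎

### D.3 Proof of Lemma 4.3

We have $\mathbf EP(W_0)\le C\sqrt{\log k}$. Fact A.4 with $U=W_0$ and $T'=1$ then gives
$$\mathbf EP(W_n)\le C\log(k(n+1)).\tag{3}$$

Suppose that $\Pr[P(W_t)>B]\le\delta$ for all $t\le n_0$, where $B\ge1$. We claim that
$$\Pr[P(W_n)>N\log(kB)]\le\delta+C/N\qquad\text{for all }n\le n_0.\tag{4}$$
For $n\le(kB)^{C_1}$, this follows from (3) and Markov's inequality.

Otherwise, put $T=\lceil k^{C_2}B\sqrt n\rceil$, $T'=\lfloor\sqrt n/k\rfloor$ and $s=n-T+1$. We choose $C_2$ large, and then $C_1$ large enough that $T\le n$ and Lemma 4.2 applies. Except with probability $\delta+C/k^2$, we have $P(W_s)\le B$ and $\|W_s\|\le k\sqrt n$. On that event, Lemma 4.1 supplies $U$ with $P(U)=0$ and $\|W_s-U\|^2\le T$. Fact A.4 then bounds the conditional average loss of the last $T'$ iterates by $C\log(kB)$.

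By Markov's inequality and averaging, some fixed $s'<T'$ satisfies
$$\Pr[P(W_{n-s'})>N\log(kB)]\le\delta+C/N.$$
Lemma 4.2 now gives (4).

By (3), the supposition holds with $B=2^k$ and $\delta=C/N$. One application of (4) lowers the threshold to $k^2$. A second lowers it to $3N\log k\le N^2$. ∎

### D.4 Proof of Lemma 4.4

Fix a side $\sigma$. Since $n_0^{2^{1-m}}\le4$, Lemmas 3.3 and 4.1 give $\|w_1-w_0\|\le N^C$.

The function $F(x)=\max_j(w_j-w_0)\cdot x$ is nonnegative, convex and positively homogeneous. Suppose that a ball $B(z,r)\subset\mathbb R^{33}$, with $\|z\|\le10$ and $r\le1$, carries only the labels $0,1$ of this side. Averaging $F$ uniformly over the ball gives
$$F(z)\le Cr^{-33}P(W)+11\|w_1-w_0\|.\tag{5}$$

Now let $\sigma z_0=1/N$ and $\|z\|\le1/20$. Let $v$ have $a_2=3/2$, $a_4=-3/2$, and all other coordinates zero. On the ball of radius $1/(20N)$ about $z+v$, the test for $j=1$ passes and those for $j\ge2$ fail, so the label is $1$. On the ball of the same radius about $z-v$, the label is $0$. By (5) and convexity, $F(z)\le N^C$. By homogeneity,
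$$F(x)\le N^C\|x\|\qquad\text{whenever }\sigma x_0\ge20\|x\|/N.$$

Rescale a typical $x$ to unit norm, and let $u=w_{h_W(x)}-w_0$, which we may assume is nonzero. Then $u\cdot x\ge0$, and $x'=x+u/(N\|u\|)$ lies in the cone above. Hence $\|u\|/N\le u\cdot x'\le F(x')\le N^C$. ∎

### D.5 Proof of Lemma 4.5

Fix a pair $(y,j)$. Let $u=w_y-w_j$, and let $b$ be its $\xi$-part. Call $u$ *bad* if $\|u\|\le2L$ and $\|b\|<\rho$. Write $x=(\bar x,\xi)$ with $\bar x\in\mathbb R^{13}$.

While $u$ is bad, the event
$$f(x)=y,\qquad\|\bar x\|\le\|b\|/(2L),\qquad b\cdot\xi<-\|b\|$$
implies $u\cdot x<0$. It therefore forces an update of $u$, whatever the other weights are. Its three conditions are independent, and $\Pr[f(x)=y]\ge c/k$. So its probability is at least
$$q(b)=(c/k)(\|b\|/L)^{13}.$$

Decompose according to the last time $t\le n$ at which $u$ was updated or initialized. An update adds one of $\pm\xi,\pm2\xi$ to $b$. Given the past, the law of the new $b$, restricted to the event of an update, therefore has density at most $4$. The same bound holds at initialization. If the new $u$ is bad, it survives until time $n$ with probability at most $(1-q(b))^{n-t}$. Since $b\in\mathbb R^{20}$,
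$$\Pr[u\text{ is bad at time }n]\le4\int_{\|b\|<\rho}\sum_{t=0}^n(1-q(b))^{n-t}\,db\le4\int_{\|b\|<\rho}\frac{db}{q(b)}\le CkL^{13}\rho^7.$$
A union bound over at most $k^2$ pairs gives $CL^{13}/\sqrt k$. ∎
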